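# THE EXACT RATE OF AN ISOTONIC SPLINE FITTED AFTER DISCARDING THE FEWEST ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wright and Wegman fitted an isotonic spline through error bounds that are certain to contain the regression function. For bounds with less than full coverage, they suggested discarding those that obstruct the fit. We study the rule that discards as few as possible. We assume a uniform random design, a bounded symmetric unimodal error density, and bounds of fixed width at whose ends this density has nonzero slope. The regression function is continuous and nondecreasing. At interior points near which it has a positive Hölder continuous derivative, the error has exact order $n^{-1/4}(\log n)^{-1/8}$. On a compact interval of such points, the maximal error has exact order $n^{-1/4}(\log n)^{5/24}$ with probability one. The logarithms come from the up-right matching problem.

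*Key words and phrases.* Isotonic spline, error bounds, maximum score, up-right matching, Poisson process, strong consistency.

## 1. Introduction

An isotonic spline, in the sense of Wright and Wegman (1980), is the smoothest monotone function passing through prescribed intervals at the design points. They proved it strongly consistent when the errors are bounded and every interval contains the true value. With normal errors no such intervals exist, and eventually no monotone function meets all the intervals. In their Section 6 they set aside consistency in this case, and proposed as a practical measure that the obstructing intervals be discarded. We know of no analysis of this proposal.

In this paper we take the proposal to mean that as few intervals as possible are discarded, and ask how accurate the resulting spline is. Under the assumptions of Section 2 it is strongly consistent on interior intervals, with no moment condition on the errors. Where the regression function is smooth with positive slope, we determine its pointwise and uniform rates, and the order of its log tail probabilities over a growing range.

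The pointwise rate contains a *negative* power of $\log n$. The reason is that a monotone curve can collect extra intervals by small detours on every scale. A larger detour changes its slope and reduces these gains, so the fit behaves like a string whose stiffness grows as $(\log n)^{3/4}$.

Section 2 states the results. Sections 3 and 4 treat a problem for signed Poisson points, and Section 5 returns to regression.

## 2. The discarding rule

We observe $Y_i=f(t_i)+e_i$, $i=1,\dots,n$, and form the bounds $\alpha_i=Y_i-w$ and $\beta_i=Y_i+w$, where $w>0$ is fixed. We make two assumptions.

**A1.** The $t_i$ are i.i.d. uniform on $[0,1]$. The $e_i$ are i.i.d. and independent of the $t_i$. Their density $q$ is bounded, even, nonincreasing on $[0,\infty)$, and differentiable at $w$ with $q'(w)<0$.

**A2.** The function $f$ is continuous and nondecreasing on $[0,1]$. On a neighborhood of a compact interval $J\subset(0,1)$ of positive length, $f'$ is positive and Hölder continuous with some exponent $\gamma\in(0,1]$.

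Each bound has coverage $p=P(|e_1|\le w)<1$. Put
$$S_n(g)=\#\{i\le n:\alpha_i\le g(t_i)\le\beta_i\},\qquad K_n=\max\{S_n(g): g\text{ nondecreasing}\}.$$
The rule keeps the $K_n$ bounds met by some maximizer.

With probability one, $\alpha_i<\beta_j$ whenever $i$ and $j$ are kept and $t_i\le t_j$. Hence a smooth function with positive derivative passes through the interiors of the kept bounds. Theorem 4.1 of Wright and Wegman then supplies an isotonic spline through them, of any degree $2m-1\ge3$. This spline again maximizes $S_n$. In what follows $\hat f_n$ is *any* measurably chosen nondecreasing maximizer, so neither the degree nor the resolution of ties matters.

Define
$$r_n(t)=\left(\frac{q(w)f'(t)}{n\,q'(w)^2}\right)^{1/4}(\log n)^{-1/8}.$$

**THEOREM 2.1.** *There are absolute constants $c,C>0$ with the following property. Under A1 and A2, for all sufficiently large $n$, all $t\in J$, all $1\le\xi\le(\log n)^{1/2}$ and either choice of sign,*
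$$e^{-C\xi^3}\le P\{\pm(\hat f_n(t)-f(t))>\xi r_n(t)\}\le Ce^{-c\xi^3}.$$

**THEOREM 2.2.** *Under A1 and A2 there are constants $0<c'<C'<\infty$ such that, with probability one, for all sufficiently large $n$,*
$$c'\le n^{1/4}(\log n)^{-5/24}\sup_{t\in J}|\hat f_n(t)-f(t)|\le C'.$$

Wright and Wegman asked that the fraction discarded not exceed the nominal failure rate $1-p$. The next statement shows that this holds eventually. It is a fairly direct consequence of the matching theorem quoted in Section 3.

**PROPOSITION 2.3.** *Under A1 and A2, with probability one, $K_n-np$ eventually lies between two positive constant multiples of $n^{1/2}(\log n)^{3/4}$.*

EXAMPLE 2.1. For normal errors with variance $\sigma^2$ and $w=z\sigma$, we have $q(w)/q'(w)^2=\sigma^3/(z^2\varphi(z))$, where $\varphi$ is the standard normal density.

EXAMPLE 2.2. Standard Cauchy errors satisfy A1 for every $w$, with $q(w)/q'(w)^2=\pi(1+w^2)^3/(4w^2)$.

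Three lines of earlier work are close to ours. First, $S_n$ is the criterion of Chernoff (1964) for a mode and of Lee (1989) for a linear modal regression. Both problems are finite dimensional.

Second, maximizing $S_n$ is empirical risk minimization over a class of sets; see Mammen and Tsybakov (1999) and Han (2021). Regions under monotone curves lie on the border between the Donsker and non-Donsker cases, where entropy bounds lose logarithmic factors. Even the sharp global maximal inequality, Lemma 5.1 below, gives directly only $n^{-1/4}(\log n)^{3/8}$ in a truncated $L_2$ distance. It gives no lower bound.

Third, Otto, Palmieri and Wagner (2025) and Dembin, Elboim and Peled (2025) study curves minimizing a Dirichlet energy in a Brownian potential, and obtain cubic exponential tails for their height. Otto and Palmieri (2026), Cheng, Otto and Palmieri (2026) and Cheng, Otto, Palmieri and Wachtel (2026) study the optimal values in this model and in related isoperimetric and matching problems. The height bounds use the given quadratic energy and its behavior under shears. Our problem has only an order constraint, so the stiffness has to be derived from the noise.

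We borrow the comparison of ordered optimizers from Otto, Palmieri and Wagner, and dyadic control of the maximal height from Dembin, Elboim, Hadas and Peled (2024). Combining path crossing with a variance bound is an idea from last passage percolation; see Cator and Groeneboom (2006) and Balázs, Cator and Seppäläinen (2006).

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. Primed constants may depend on the model.

## 3. A homogeneous problem

A *configuration* $\nu$ consists of locally finite sets of plus points and minus points in the $(s,x)$-plane. We write $\nu\le\nu'$ if $\nu'$ arises from $\nu$ by adding plus points and deleting minus points.

A *path* is a function $h$ on an interval $[s_1,s_2]$ with Lipschitz constant at most 1. Its score is
$$H(h)=\sum_{+}\big[1\{x\le h(s)\}-1\{x\le0\}\big]-\sum_{-}\big[1\{x<h(s)\}-1\{x<0\}\big],$$
where the sums run over the plus and minus points with $s_1<s\le s_2$. Scores add under concatenation, and
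$$H(h\vee k)+H(h\wedge k)=H(h)+H(k).\tag{3.1}$$
If $k\le k'$, then $H(k')-H(k)$ involves only points on or between the two graphs, and is nondecreasing in $\nu$.

Let $G(u,v)$ be the largest score of a path from $u$ to $v$. The *deficit* of such a path is $\Delta(h)=G(u,v)-H(h)$, and the path is *optimal* if its deficit is zero. Restriction to a subinterval does not increase the deficit.

Suppose that $k$ is optimal and its ends lie on or above those of $h$. By (3.1),
$$\Delta(h\vee k)=H(h\wedge k)-H(h)\le\Delta(h).\tag{3.2}$$
If $h$ is optimal too, then so are $h\vee k$ and $h\wedge k$. Since $H$ is upper semicontinuous, there are a highest and a lowest optimal path between given ends. Both are nondecreasing in the heights of the ends.

For $|\eta|\le1$, the *model with field $\eta$* has independent Poisson processes of plus and minus points, with intensities $1-\eta$ and $1+\eta$. Reflecting in the $s$-axis and exchanging the signs preserves deficits and replaces $\eta$ by $-\eta$. Put
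$$\phi_\eta(a)=E\,G((0,0),(a,0)).$$
We use the following result of Shor (1986) and Leighton and Shor (1989); see also Rhee and Talagrand (1988).

**THEOREM 3.1.** *Give independent fair signs to $k\ge2$ independent uniform points in a square. Match as many plus points as possible to distinct minus points lying above them and to their right. The expected number of unmatched plus points lies between two positive constant multiples of $k^{1/2}(\log k)^{3/4}$.*

By Hall's theorem, the number unmatched is the largest excess of plus over minus points in a set closed under moves up and to the right. After a rotation, these sets are the regions under paths from $(0,0)$ to $(a,0)$. The square that such paths can reach contains a Poisson number of points with mean $a^2$. Hence
$$c\,a(\log a)^{3/4}\le\phi_0(a)\le C\,a(\log a)^{3/4},\qquad a\ge2.\tag{3.3}$$

Fix a large number $N$ and put $\Lambda=(\log N)^{3/4}$. There are absolute constants $c_0\le1\le C_0$ such that
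$$c_0\Lambda a\le\phi_0(a)\le C_0\Lambda a,\qquad N^{1/8}\le a\le N.$$
Put $C_1=4\{52(C_0+1)+c_0\}$. Call a pair $(\ell,y)$ *admissible* if
$$\ell\le N,\qquad 0<y\le\ell/16,\qquad y^2/\ell\ge N^{1/8},$$
and write
$$\tau(\ell,y)=\frac{c_0\Lambda y^2}{2\ell},\qquad\psi(\ell,y)=\frac{\ell^3}{\Lambda^2y^3}.$$

**THEOREM 3.2.** *Let $(\ell,y)$ be admissible. In the model with field $\eta$, with probability at least $1-C\psi(\ell,y)$, every path $h$ from $(0,0)$ to $(\ell,0)$ with $\Delta(h)\le\tau(\ell,y)$ satisfies*

(a) *$h(\ell/2)<y$, provided $\eta\ell^2\ge-c_0\Lambda y/2$;*

(b) *$h(\ell/4)<-y$ and $h(3\ell/4)<-y$, provided $C_1\Lambda y\le\eta\ell^2\le\Lambda\ell$;*

(c) *$\max h\le8y$, provided $\eta\ell^2\ge-c_0\Lambda y/2$.*

The proof needs two lemmas. Both use the linear maps that multiply $s+x$ by a positive number and divide $s-x$ by the same number. These maps preserve area, paths, and the relation of lying below a path.

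**LEMMA 3.3.** *If $u=(s,x)$, $v=(s+\ell,x+b)$ and $|b|<\ell$, then*
$$EG(u,v)=\phi_\eta\big(\sqrt{\ell^2-b^2}\big)-\eta\ell(2x+b).$$
*The function $\phi_\eta$ is nonnegative and superadditive, $\phi_\eta(a)/a^2$ is nonincreasing, and $|\phi_\eta(a)-\phi_0(a)|\le|\eta|a^2$.*

PROOF. The chord from $u$ to $v$ has expected score $-\eta\ell(2x+b)$. The law of the excess of $G(u,v)$ over the score of the chord is unchanged by translations and by the maps just described. One of these maps makes the chord horizontal, with length $\sqrt{\ell^2-b^2}$. This proves the formula.

The zero path gives nonnegativity, and concatenation gives superadditivity. For $a<a'$, keep each point with probability $(a/a')^2$ and shrink the plane by the factor $a/a'$. This restores the model. A path that was optimal before thinning keeps on average the fraction $(a/a')^2$ of its score. Thus $\phi_\eta(a)\ge(a/a')^2\phi_\eta(a')$.

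Finally, the paths reach a set of area $a^2/2$. On this set the fields $0$ and $\eta$ can be coupled so that on average $|\eta|a^2$ points differ. Each such point changes $G$ by at most 1. ∎

**LEMMA 3.4.** *If $u=(s,x)$, $v=(s+\ell,x+b)$, $v'=(s+\ell,x+b')$ and $|b|,|b'|\le B<\ell$, then*
$$\operatorname{Var}\{G(u,v')-G(u,v)\}\le2\ell B.$$

PROOF. Let $F=G(u,v')-G(u,v)$, and let $\nabla F$ be the change in $F$ when one signed point is added. The Poincaré inequality for Poisson processes (Last and Penrose, 2017) bounds $\operatorname{Var}F$ by the expected integral of $(\nabla F)^2$ against the intensity.

Scores are integers. Apart from a term that cancels in $F$, a new plus point therefore raises $G$ by 1 exactly when it lies on or below the highest optimal path. A new minus point lowers $G$ by 1 exactly when it lies strictly below the lowest optimal path. So $(\nabla F)^2$ is the indicator of the region between the two highest, or the two lowest, optimal paths.

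By the ordering of optimal paths, these regions can only grow if $b$ and $b'$ are replaced by $-B$ and $B$. The expected signed area between the highest optimal path and its chord is the same for $-B$ as for $B$, because both chords can be mapped to the same horizontal chord. The same is true of the lowest path. Each region therefore has expected area $\ell B$, which is the area between the chords. The two intensities sum to 2. ∎

PROOF OF THEOREM 3.2. Write $\phi=\phi_\eta$ and $\tau=\tau(\ell,y)$. Take
$$u=(0,0),\qquad v=(\ell,0),\qquad v'=(\ell,b),\qquad z=(s,x),$$
with $b>0$, and put $\sigma=\ell-s$ and
$$Z=G(u,v')-G(u,v)-G(z,v')+G(z,v).$$

Let $h$ run from $u$ to $v$ with $h(s)\ge x$, and let $k$ be optimal from $z$ to $v'$. Following $h$ on $[0,s]$ and $h\vee k$ on $[s,\ell]$ gives a path from $u$ to $v'$. On $[s,\ell]$, the path $h\wedge k$ runs from $z$ to $v$. By (3.1), $H(h)+G(z,v')\le G(u,v')+G(z,v)$. Hence
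$$h(s)\ge x\quad\text{implies}\quad\Delta(h)\ge-Z.\tag{3.4}$$
By Lemma 3.3,
$$EZ=\Big[\phi\big(\sqrt{\ell^2-b^2}\big)-\phi(\ell)\Big]+\Big[\phi\big(\sqrt{\sigma^2-x^2}\big)-\phi\big(\sqrt{\sigma^2-(b-x)^2}\big)\Big]-\eta bs.$$

For (a), take $s=\ell/2$, $x=y$ and $b=2y$. The second bracket vanishes. Put $d=2y^2/\ell$. Since $\sqrt{\ell^2-4y^2}\le\ell-d$, superadditivity bounds the first bracket by $-\phi(d)\le-c_0\Lambda d+|\eta|d^2$. As $d^2\le y\ell$,
$$EZ\le-2c_0\Lambda y^2/\ell+(|\eta|-\eta)y\ell\le-2\tau.$$

For (b), take $s=\ell/4$ or $3\ell/4$, with $x=-y$ and $b=y$. The first bracket is nonpositive. Since $\phi(a)/a^2$ is nonincreasing, the second is at most
$$\frac{3y^2}{\sigma^2-y^2}\,\phi(\ell)\le52(C_0+1)\frac{\Lambda y^2}{\ell}.$$
Also $\eta bs\ge C_1\Lambda y^2/(4\ell)$. Again $EZ\le-2\tau$.

In both cases Lemma 3.4 gives $\operatorname{Var}Z\le16\ell y$. By Chebyshev's inequality, $P(Z\ge-\tau)\le C\psi(\ell,y)$. With (3.4), this proves (a) and (b).

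For (c), put $\ell_j=2^{-j}\ell$ and $y_j=(3/4)^jy$. Let $m$ be the first index with $y_m>\ell_m/16$. For $j<m$, the pair $(\ell_j,y_j)$ is admissible, satisfies the condition in (a), and has $\tau(\ell_j,y_j)\ge\tau$.

For each $j<m$, apply (a) after translation to the $2^j$ consecutive horizontal segments of length $\ell_j$ at height $A_j=y_0+\dots+y_{j-1}$, where $A_0=0$. The total probability of failure is at most
$$C\sum_j2^j\psi(\ell_j,y_j)=C\psi(\ell,y)\sum_j(16/27)^j.$$

Suppose there is no failure, and let $\Delta(h)\le\tau$. We claim that $h\le A_j$ at the multiples of $\ell_j$, for every $j\le m$. This is true for $j=0$. If it is true for some $j<m$, let $k$ be optimal between the ends of one of the segments at height $A_j$. By (3.2), $h\vee k$ has deficit at most $\tau$ on that subinterval. Its value at the midpoint is therefore below $A_{j+1}$, and the claim follows.

Finally, the Lipschitz condition gives
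$$\max h\le A_m+\ell_m/2\le(4y-4y_m)+8y_m\le8y.\qquad∎$$

## 4. Barriers

We now pass to variable intensities and exponential bounds. Put $\theta=c_0/(32C_1)$.

**DEFINITION 4.1.** A rectangle $R=I\times[b-D,b]$ is a *barrier* for $\nu$ if it contains a path $k$, joining its upper corners, with the following property. Every path $k'\ge k$ in $R$ that exceeds $b-\theta D$ somewhere on the middle half of $I$ has $H(k')<H(k)$.

This property depends only on the points in $R$, and it persists when $\nu$ is decreased. If $R$ is a barrier and $h$ is an optimal path on $I$, then
$$h\le b\text{ on }I\quad\text{implies}\quad h\le b-\theta D\text{ on the middle half of }I.\tag{4.1}$$
Indeed, $k'=h\vee k$ lies in $R$, and $H(k')-H(k)=H(h)-H(h\wedge k)\ge0$.

**THEOREM 4.2.** *There is an absolute constant $K\ge16$ such that the following holds for all large $N$. Let $R$ have length $\ell$ and depth $D$, with $KD\le\ell\le N$ and $D^2/\ell\ge KN^{1/8}$. Suppose that the plus and minus points in $R$ are independent Poisson processes with intensities*
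$$\mu_+\le1-\Lambda D/\ell^2,\qquad\mu_-\ge1+\Lambda D/\ell^2.$$
*Then*
$$P(R\text{ is not a barrier})\le C\exp(-c\Lambda^2D^3/\ell^3).$$

We use a concentration inequality of Wu (2000). If an integrable Poisson functional $F$ satisfies $|\nabla F|\le1$, and the integral of $(\nabla F)^2$ against the intensity is at most a constant $V$, then
$$P(F\le EF-r)\le\exp\{-\tfrac r2\log(1+r/V)\},\qquad r>0.\tag{4.2}$$

PROOF. By translation and monotone coupling, we may take $R=[0,\ell]\times[-D,0]$ and work in the model with field $\eta=c_0\Lambda D/(16\ell^2)$. Put
$$y_1=D/8,\qquad y_2=2\theta D,\qquad y_3=y_2/16.$$
For $K$ large, the pairs $(\ell,y_1)$, $(\ell,y_2)$ and $(\ell/2,y_3)$ are admissible. Moreover,
$$\eta\ell^2=c_0\Lambda y_1/2=C_1\Lambda y_2\le\Lambda\ell.$$
Let $\tau_*=\tau(\ell/2,y_3)$, which is an absolute multiple of $\Lambda D^2/\ell$.

Outside an event of probability $C\psi(\ell,D)$, paths from $(0,0)$ to $(\ell,0)$ have two properties.

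First, the optimal ones satisfy $|h|\le D$. This is Theorem 3.2(c) for $(\ell,y_1)$, together with its reflection.

Second, those with deficit at most $\tau_*$ satisfy $h\le-\theta D$ on the middle half. Indeed, Theorem 3.2(b) places them below $-y_2$ at $\ell/4$ and $3\ell/4$. Compare them, by (3.2), with an optimal path from $(\ell/4,-y_2)$ to $(3\ell/4,-y_2)$. Theorem 3.2(c) for $(\ell/2,y_3)$ then bounds them by $-y_2+8y_3=-\theta D$.

Let $\mathcal P$ be the set of paths from $(0,0)$ to $(\ell,0)$ with $|h|\le D$. Let $\mathcal B\subset\mathcal P$ consist of those that exceed $-\theta D$ somewhere on the middle half. Put
$$W=\max_{\mathcal P}H-\max_{\mathcal B}H\ge0.$$
The two properties imply $W>\tau_*$. We may assume $C\psi(\ell,D)\le1/2$, since otherwise the theorem holds by adjusting its constants. Then $EW\ge\tau_*/2$.

Adding a point changes $W$ by at most 1, and changes nothing if the point lies outside $[0,\ell]\times[-D,D]$. Thus (4.2) applies with $V=4\ell D$. Since $\tau_*\le\ell D$ for large $N$,
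$$P(W=0)\le\exp\{-c\tau_*^2/(\ell D)\}\le\exp(-c\Lambda^2D^3/\ell^3).$$

It remains to show that $R$ is a barrier when $W>0$. Let $k_0$ maximize $H$ over $\mathcal P$, and put $k=k_0\wedge0$. If $k'$ is as in Definition 4.1, then $k'\wedge k_0=k$ and $k'\vee k_0\in\mathcal B$. By (3.1),
$$H(k')-H(k)=H(k'\vee k_0)-H(k_0)<0.\qquad∎$$

## 5. The regression problem

Assume A1 and A2. Call $(t_i,\alpha_i)$ a plus point and $(t_i,\beta_i)$ a minus point. Then
$$S_n(g)=\#\{i:\alpha_i\le g(t_i)\}-\#\{i:\beta_i<g(t_i)\}.\tag{5.1}$$
We begin with a global bound.

**LEMMA 5.1.** *With the supremum taken over nondecreasing $g$,*
$$E\sup_g|S_n(g)-ES_n(g)|\le C'n^{1/2}(\log n)^{3/4},\qquad n\ge2.$$
*For each $\varepsilon>0$ and each compact $J'\subset(0,1)$, the probability that $\sup_{J'}|\hat f_n-f|>\varepsilon$ is exponentially small in $n$.*

PROOF. The plus points and the minus points each have a density on $[0,1]\times\mathbb R$ bounded by
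$$q^*(y)=\sup\{q(y+u):|u|\le w+\|f\|_\infty\}.$$
This function is integrable, because $q$ is bounded and unimodal.

Treat each term of (5.1) separately. Symmetrize it with independent fair signs, and make the sample size Poisson at a cost $O(n^{1/2})$. Add independent, fairly signed Poisson points to raise the intensity to $nq^*(y)$. By Jensen's inequality this does not decrease the expected supremum. A monotone change of the variable $y$ now makes the intensity constant on a rectangle, and (3.3) gives the first assertion.

Next, $ES_n(g)=n\int_0^1\pi(g(t)-f(t))\,dt$, where $\pi(\delta)=P(|e_1-\delta|\le w)$. By A1, $\pi$ is nonincreasing in $|\delta|$ and has a strict maximum $p$ at 0.

Suppose a nondecreasing $g$ differs from $f$ by more than $\varepsilon$ at a point of $J'$. By uniform continuity of $f$, it differs by more than $\varepsilon/2$ on an interval of fixed length. Hence $ES_n(g)\le n(p-\varepsilon')$ for a fixed $\varepsilon'>0$. If such a $g$ maximizes $S_n$, the supremum in the lemma is at least $n\varepsilon'/2$. The bounded differences inequality completes the proof. ∎

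PROOF OF PROPOSITION 2.3. Lemma 5.1 gives $EK_n\le np+C'n^{1/2}(\log n)^{3/4}$.

For the reverse bound, make the sample size Poisson, which changes $EK_n$ by at most $n^{1/2}$. Divide $J$ into equal intervals of length of order $n^{-1/3}$. Over each, form the box with two opposite corners on the graph of $f$. In a box, the plus and minus points are independent Poisson processes with intensities $nq(w)(1+O(n^{-1/3}))$. Altering $O(1)$ points on average makes both intensities equal to $nq(w)$.

Replacing $f$ by the best nondecreasing function within a box therefore gains on average $\phi_0(a)+O(1)$, with $a$ of order $n^{1/6}$. Summing over the boxes and using (3.3) gives $EK_n\ge np+c'n^{1/2}(\log n)^{3/4}$.

By bounded differences and the Borel–Cantelli lemma, $K_n-EK_n=O((n\log n)^{1/2})$ with probability one. This is of smaller order. ∎

**Local coordinates.** Fix $t_0\in J$. All estimates below are uniform in $t_0$. Put $\kappa=f'(t_0)$ and $N=(2nq(w)/\kappa)^{1/2}$, and set
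$$s=\tfrac N2\{y-f(t_0)+\kappa(t-t_0)\},\qquad x=\tfrac N2\{y-f(t_0)-\kappa(t-t_0)\}.$$
Then $ds\,dx=nq(w)\,dt\,dy$.

Extend $\hat f_n$ by constants outside $[0,1]$ and fill its jumps with vertical segments. In the new coordinates this curve is the graph of a 1-Lipschitz function $h$. For any such curve, the number of plus points on or below it, less the number of minus points strictly below it, equals the number of segments $\{t_i\}\times[\alpha_i,\beta_i]$ that it meets. As the $t_i$ are distinct, this number is at most $K_n$, and $h$ attains $K_n$. Thus $h$ is an optimal path on every compact interval.

Define
$$\lambda=\frac{|q'(w)|}{q(w)N},\qquad\ell_*=(\Lambda/\lambda)^{1/2},\qquad y_*=\ell_*\Lambda^{-2/3}.$$
As a guide only, a detour of height $y$ and length $\ell$ costs $\Lambda y^2/\ell$ in stiffness and $\lambda\ell y^2$ in drift, and meets noise of size $(\ell y)^{1/2}$. The three are equal at $(\ell_*,y_*)$. Direct calculation gives $2y_*/N\sim2^{7/8}r_n(t_0)$. Hence, for large $n$,
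$$r_n(t_0)\le2y_*/N\le2r_n(t_0),\qquad\lambda^2y_*^3\ell_*=1.\tag{5.2}$$

**A Poisson comparison.** Let $M$ and $M'$ be Poisson variables with means $n-n^{2/3}$ and $2n^{2/3}$, independent of each other and of the sequence of observations. Let $\nu^*$ consist of the plus points of the first $M+M'$ observations and the minus points of the first $M$. Outside an event of probability at most $2\exp(-cn^{1/3})$, we have $M\le n\le M+M'$. The observed configuration is then at most $\nu^*$.

Write $\delta=y-f(t)$. In the band $|\delta|<w$, plus points come from positive errors and minus points from negative errors. There the two parts of $\nu^*$ are independent Poisson processes, with intensities
$$\mu_\pm=(1\pm n^{-1/3})\,q(w\pm\delta)/q(w)\tag{5.3}$$
in the $(s,x)$ coordinates.

**A stack of rectangles.** Let $1\le\xi\le(\log n)^{1/2}$ and $\rho=1-\theta/2$. Put
$$D_j=\xi y_*\rho^{-j},\qquad\ell_j=\max(\ell_*,KD_j),\qquad T_j=\ell_0+\dots+\ell_j,\qquad b_j=2D_j-\omega,$$
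where $\omega$ is either $0$ or $4D_0$. Then $b_j-\theta D_j=b_{j-1}$. For large $n$ we have $\xi\le2\Lambda^{2/3}$, and so $D_0\le2\ell_*$.

Let $j^*$ be the last index with $D_j\le\zeta N$, where $\zeta>0$ is a small constant depending only on the model. Then $j^*\le C\log N$.

For $1\le j\le j^*$, choose at most $4j$ intervals $I\subset[-T_j,T_j]$ of length $\ell_j$ whose middle halves cover $[-T_{j-1},T_{j-1}]$. This is possible because $T_{j-1}\le j\ell_j$. The *rectangles of level $j$* are the sets $I\times[b_j-D_j,b_j]$. Let $E_\omega$ be the event that all rectangles of all levels are barriers for $\nu^*$.

**LEMMA 5.2.** *For $\zeta$ sufficiently small and $n$ sufficiently large, the following hold.*

(a) *$P(E_0)\ge1-Ce^{-c\xi^3}$.*

(b) *$P(E_{4D_0})\ge\frac14e^{-C\xi^3}$ for $\xi\ge\xi_0$, where $\xi_0$ is an absolute constant.*

(c) *Outside an event of probability at most $\exp(-c'n^{1/3})$, which does not depend on $t_0$ or $\xi$, the event $E_\omega$ implies $\hat f_n(t_0)-f(t_0)\le2b_0/N$.*

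PROOF. We first estimate the intensities. By A2,
$$N\delta=2x+O\big(N^{-\gamma}(|s|+|x|)^{1+\gamma}\big).$$
On a rectangle of level $j$ we have $|x|\le3D_j$ and $|s|\le(j+1)\ell_*+CD_j$. Also
$$(j+1)\ell_*\le\min(C\Lambda^{2/3}D_j,\ N^{2/3}).$$
The remainder is therefore at most $C'(\Lambda^{2/3}N^{-\gamma/3}+\zeta^\gamma)D_j$, with $C'$ independent of $\zeta$. In particular $|\delta|\le C'\zeta$, so the rectangles lie in the band where (5.3) holds.

Now $n^{-1/3}=o(\lambda y_*)$, and $q$ is differentiable at $w$. Choosing $\zeta$ small and then $n$ large, we obtain
$$|\mu_\pm-(1\mp2\lambda x)|\le\lambda D_j/2\quad\text{on every rectangle of level }j.\tag{5.4}$$

The geometric conditions of Theorem 4.2 hold if $K\zeta\le1$, because
$$D_j^2/\ell_j\ge\min(y_*^2/\ell_*,\ y_*/K)\ge N^{1/4}.$$
Since $\Lambda/\ell_j^2\le\lambda$, its conditions on the intensities hold as soon as
$$\mu_+\le1-\lambda D_j,\qquad\mu_-\ge1+\lambda D_j.\tag{5.5}$$
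If (5.5) holds at every level, the probability that some rectangle is not a barrier is at most
$$\sum_{j=1}^{j^*}Cj\exp\{-c\min(\xi^3\rho^{-3j},\ \Lambda^2/K^3)\}\le Ce^{-c\xi^3}+C(\log N)^2e^{-c\Lambda^2}\le Ce^{-c\xi^3}.\tag{5.6}$$
The last step uses $\xi^3\le8\Lambda^2$.

When $\omega=0$ we have $x\ge D_j$ at level $j$, so (5.4) implies (5.5). This proves (a).

When $\omega=4D_0$, (5.4) gives
$$\min(1-\mu_+,\ \mu_--1)\ge\lambda(\tfrac32D_j-8D_0).$$
Hence (5.5) holds at the levels with $D_j\ge16D_0$. The number of other levels is bounded by an absolute constant. The union $B$ of their rectangles has area at most $C\ell_*D_0$, and $\mu_\pm\ge1/2$ on $B$ for large $n$.

Let $\tilde P$ be the law obtained by replacing $\mu_\pm$ on $B$ by $\mu_\pm\mp8\lambda D_0$. Under $\tilde P$, (5.5) holds at all levels. By (5.6), $\tilde P(E_{4D_0})\ge1/2$ for $\xi\ge\xi_0$. The likelihood ratio $L=d\tilde P/dP$ satisfies
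$$EL^2=\exp\Big\{\sum_\pm\int_B\frac{(8\lambda D_0)^2}{\mu_\pm}\Big\}\le\exp(C\lambda^2D_0^3\ell_*)=e^{C\xi^3},$$
by (5.2). The Cauchy–Schwarz inequality gives $\frac14\le P(E_{4D_0})\,EL^2$, which proves (b).

For (c), suppose that $M\le n\le M+M'$ and that $|\hat f_n-f|\le\zeta$ on a fixed compact neighborhood of $J$ in $(0,1)$. By Lemma 5.1, the complementary event has the stated probability.

Since $T_{j^*}\le C\zeta N$ and $\hat f_n$ is monotone, the part of the graph of $h$ over $[-T_{j^*},T_{j^*}]$ has $|t-t_0|\le C'\zeta$. On this part, for small $\zeta$,
$$x\le\tfrac N2(\zeta+C'\zeta^{1+\gamma})\le\zeta N\le b_{j^*}.$$
On $E_\omega$ all the rectangles are barriers for the observed configuration as well. Applying (4.1) level by level, we find that $h\le b_0$ on $[-T_0,T_0]$.

The point $(t_0,\hat f_n(t_0))$ has coordinates $s=x=X$, where $X=\frac N2(\hat f_n(t_0)-f(t_0))$. Thus $h(X)=X$. If $X>b_0$, the Lipschitz condition gives $h(s)\ge s>b_0$ for $s$ slightly larger than $b_0$. This is impossible, because $|b_0|=2D_0<T_0$. ∎

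PROOF OF THEOREM 2.1. For $\omega=0$ we have $b_0=2\xi y_*$. Lemma 5.2(a), (c) and (5.2) give
$$P\{\hat f_n(t_0)-f(t_0)>4\xi r_n(t_0)\}\le Ce^{-c\xi^3}+e^{-c'n^{1/3}}.$$
For $\omega=4D_0$ we have $b_0=-2\xi y_*$. For $\xi\ge\xi_0$, Lemma 5.2(b), (c) and (5.2) give
$$P\{\hat f_n(t_0)-f(t_0)\le-2\xi r_n(t_0)\}\ge\tfrac14e^{-C\xi^3}-e^{-c'n^{1/3}}.$$

Since $\xi^3\le(\log n)^{3/2}$, the last terms are negligible for large $n$. Rescaling $\xi$ in the first bound, and adjusting the constants for bounded $\xi$, gives two of the four inequalities. The other two follow from the reflection $(t,y)\mapsto(1-t,-y)$, which preserves A1, A2 and the rule. ∎

PROOF OF THEOREM 2.2. For the upper bound, apply Theorem 2.1 at $n$ equally spaced points of $J$, including its ends. Take $\xi=C(\log n)^{1/3}$, with $C$ so large that each exceptional probability is $O(n^{-3})$. The Borel–Cantelli lemma gives the bound at these points, since $\frac13-\frac18=\frac5{24}$. It extends to all of $J$ because $\hat f_n$ is monotone and $f$ is Lipschitz there.

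For the lower bound, take $\omega=4D_0$ and $\xi=c(\log n)^{1/3}$. Choose $c$ so small that Lemma 5.2(b) gives $P(E_\omega)\ge n^{-1/10}$ for large $n$. Write $E_\omega=E'\cap E''$, where $E'$ concerns the levels with $D_j\le\ell_*$ and $E''$ concerns the others.

At the levels of $E''$ we have $D_j\ge16D_0$ and $\ell_j=KD_j$. Thus (5.5) holds without a change of measure. By Theorem 4.2, $E''$ fails with probability at most $C(\log N)^2e^{-c\Lambda^2}$, which is smaller than every negative power of $n$.

The event $E'$ involves $O(\log\log n)$ levels. Its rectangles lie in the strip $|t-t_0|\le n^{-1/4}\log n$.

Now let $t_0$ range over points of $J$ spaced $n^{-1/5}$ apart. There are at least $c'n^{1/5}$ of them. The corresponding events $E'$ are independent, and each has probability at least $n^{-1/10}$. The probability that none occurs is at most $\exp(-c'n^{1/10})$.

All the exceptional probabilities are summable in $n$. Hence, with probability one, for all large $n$ the event $E_\omega$ occurs at one of these points and Lemma 5.2(c) applies there. At that point
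$$f(t_0)-\hat f_n(t_0)\ge2\xi r_n(t_0)\ge c'n^{-1/4}(\log n)^{5/24}.\qquad∎$$

## 6. Concluding remarks

Under A1 and A2, discarding the fewest bounds restores consistency on interior intervals, even for Cauchy errors. The price is a rate slower than the $n^{-1/3}$ of isotonic least squares under moment conditions (Brunk, 1970). Our lower bounds hold for every choice of maximizer. No choice of spline through the retained bounds can therefore improve the order of the error.

Theorem 3.2 also has a consequence for the matching problem itself. Take $\eta=0$, $\ell=N$ and $y$ a multiple of $N\Lambda^{-2/3}$. For a Poisson sample of mean size $k$ in the unit square, every monotone curve attaining the maximal excess in Hall's theorem then stays within $O_P((\log k)^{-1/2})$ of the diagonal joining its ends.

We have not proved that $(\hat f_n(t)-f(t))/r_n(t)$ converges in distribution. Nor have we treated the ends of $[0,1]$, points where $f'=0$, or widths that vary with $n$. Finally, the proofs rest on the fact that the maximum and minimum of two monotone functions are monotone. The corresponding rule for convex splines would need a different argument.
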